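\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=2.54cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\calP}{\mathcal P}
\newcommand{\calD}{\mathcal D}
\newcommand{\calL}{\mathcal L}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dem}{d_{\mathrm{EM}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Estimation from Few and Noisy Queries per Sample\\
for Index-Invariant Properties in the Huge Object Model}
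\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Huge Object model an algorithm draws samples from a distribution over
$\zo^n$ and pays for every bit of them that it reads. Chakraborty, Fischer,
Ghosh, Levi, Mishra and Sen proved that if an index-invariant property is
testable with $s$ samples and $q$ queries, then the distance from it can be
estimated, with a number of queries that is triply exponential in $q$.

We show that, for fixed accuracy, an estimator needs only $O(sq^2)$ queries to
each sample and $O(s^5q^6)$ queries in total. Moreover, it needs no exact
answers. If every bit of every sample is permanently corrupted by a known
channel whose two output distributions have squared Hellinger distance
$\gamma$, then $O(sq^2/\gamma)$ queries to each sample suffice and the total
stays polynomial. The tester itself need not tolerate any noise.

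The bound $sq^2/\gamma$ is optimal in all three parameters, up to factors
polylogarithmic in $q$. For exact answers we also prove that
$s^4q^5/\polylog q$ queries in total may be necessary.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The Huge Object model of Goldreich and Ron~\cite{GR23} deals with distributions
over strings that are too long to read. An algorithm draws samples from a
distribution $\mu$ over $\zo^n$ and queries individual bits in them. Proximity
is measured by the Earth Mover distance over the normalized Hamming metric. A
\emph{tester} for a property $\calP$ separates the members of $\calP$ from the
distributions that are far from it. An \emph{estimator} has the harder task of
approximating the distance from $\calP$ on every input.

A property is \emph{index-invariant}~\cite{CFGMS23} if it is preserved when one
permutation of the $n$ indices is applied to all strings. Chakraborty, Fischer,
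Ghosh, Levi, Mishra and Sen~\cite{CFGLMS24} proved that for such properties
testability implies estimability. From a tester with $s$ samples and $q$
queries at proximity $\Theta(\eps)$ they obtain an estimator with error $\eps$
that makes
\[
 \exp\big(\exp\big(2^q\cdot\mathrm{poly}(s,q,1/\eps)\big)\big)
\]
queries. Their estimator reads a similarly large number of bits from each
sample, and it assumes that all the answers are correct.

We determine how much of each sample an estimator has to read, and we do so
also when the samples are damaged. Suppose that every bit of every sample
passes once through a channel $W$, and that only the output can be queried.
Repeating a query is then useless. If $W$ flips a bit with probability $0.49$,
say, then a parity of $q$ bits survives only with a bias that is exponentially
small in $q$, so a tester cannot simply be run on the damaged samples. We
measure the channel by its \emph{separation} $\gamma$, the squared Hellinger
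distance between its outputs on $0$ and on $1$. Exact answers correspond to
$\gamma=1$. Below, $\tilde O$ hides only powers of $\log(1/\eps)$.

\begin{theorem}[Informal statement of Theorem~\ref{thm:upper}]\label{thm:upper-inf}
Let $\calP$ be an index-invariant property that has an $\eps'$-tester using $s$
samples and $q$ exact queries. For every $\eps>0$ and every channel of
separation $\gamma>0$, the distance from $\calP$ can be estimated to within
$\eps'+\eps$ through that channel, by a non-adaptive algorithm that makes
\[
 \tilde O\Big(\frac{sq^2}{\gamma\eps^4}\Big)\text{ queries to each sample, and }
 \tilde O\Big(\frac{s^5q^6}{\gamma\eps^{12}}+\frac{s^2q^4}{\gamma^2\eps^9}\Big)
 \text{ queries in total.}
\]
\end{theorem}

The tester may be adaptive and may have two-sided error. The length $n$ only
has to exceed a polynomial in the parameters, whereas~\cite{CFGLMS24} requires
it to be doubly exponential in $q$. Our second result shows that the number of
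queries per sample cannot be improved.

\begin{theorem}[Informal statement of Theorem~\ref{thm:lower}]\label{thm:lower-inf}
For all $s\le q$ there is an index-invariant property that is testable, at every
fixed proximity, with $s\polylog q$ samples and $q\polylog q$ queries, and for
which the following holds. An estimator with small constant error that works
through a channel of separation $\gamma$, and does not make exponentially many
queries, must make $\Omega(sq^2/(\gamma\log^2q))$ queries to each of
$\Omega(s^3q^3)$ samples.
\end{theorem}

For a small fixed error, the worst-case number of queries per sample is thus
$sq^2/\gamma$ up to logarithmic factors. We do not determine the worst-case
\emph{total} number of queries. For exact answers our bounds place it between
$s^4q^5/\polylog q$ and $O(s^5q^6)$. We have not optimized the number of
samples or the dependence on $\eps$, and we make no claim about running time.

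\subsection{Technical overview}

We view the samples as the rows of a matrix and the indices as its columns. The
tester inspects an $s\times q$ \emph{window} of this matrix. The quantity that
we estimate is the \emph{repair value}: the minimum, over all modifications of
the input, of the fraction of changed entries plus the rejection probability of
the result.

\subsubsection{Cross detailings}
The detailings of~\cite{CFGLMS24} condition on the values of a few indices. We
condition on a \emph{cross}, made of $O(s^2q)$ rows and $O(sq^2)$ columns. An
entropy argument shows that the entries of a window then become almost
independent. The distribution of each entry depends only on the parts of its
row and its column that lie in the cross. Exponentially many patterns can
appear there, but we never estimate their frequencies. A first consequence is
that a sampled grid with $O(s^4q^4)$ rows and columns has nearly the same
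repair value as $\mu$.

\subsubsection{Sparse and noisy observations}
The main step shows that $O(sq^2/\gamma)$ random noisy entries per row
determine the repair value of the grid. By the minimax theorem we may assume
that the grid $X$ comes from a known prior. Let $X'$ be a fresh draw from the
posterior distribution given the observations. The matrices $X$ and $X'$ may
differ in half of their entries. Nevertheless, a repair of $X'$ can be
transferred to $X$.

The reason is that a cross contains only $O(sq^2)$ bits per row, so revealing it
hardly changes the posterior bias of a typical entry. Given their own crosses,
windows of $X$ and of $X'$ therefore look like product distributions whose
biases are close on average. The two products need not be close in variation
distance. However, flipping a small fraction of the entries of $X$ makes the
biases \emph{equal}. We can then apply the repair of $X'$ entry by entry, and
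the tester hardly notices the difference.

\subsubsection{The lower bound}
Among $s$ samples and $q$ indices there are about $sq^2$ pairs of entries in a
common row. A birthday argument lets a tester use these pairs to verify a proof
of length about $sq^2$ inside each sample. Similarly, the $s^2q$ pairs in a
common column let it verify that the samples agree with one global table that
has $s^2q$ lines. Each of our samples hides one cell of such a table by secret
sharing. The property asks for proofs that every line of the table is a
low-degree polynomial. The hard inputs contain no proofs, so an estimator has
to recover a constant fraction of the table on its own.

\subsection{Relation to prior works}

For dense graphs, Fischer and Newman~\cite{FN07} proved that testing implies
estimation. Gishboliner, Kushnir and Shapira~\cite{GKS23} reduced the loss to
doubly exponential, and Carenini and Seth~\cite{CS26} recently reduced it to
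polynomial. Apart from~\cite{CFGLMS24}, this last work is the closest to ours.
We take from it the penalized objective that we call the repair value, and the
plan of describing a repair by short labels before subsampling, which they
carry out using boosting and~\cite{BCCFM26}. In view of their theorem, some
polynomial bound for exact answers is to be expected in our model as well.
Their estimator, however, reads whole induced subgraphs and uses exact answers.
The new content here is the sparse and noisy estimator of
Section~\ref{sec:noisy}, the explicit bounds, and the lower bound.

Removing correlations by conditioning on random coordinates is known as pinning
or correlation rounding; see Montanari~\cite{Mon08} and Raghavendra and
Tan~\cite{RT12}. Lemmas~\ref{lem:cross}, \ref{lem:labels}
and~\ref{lem:uninformative} are applications of this method. Blanc and
Valiant~\cite{BV24} use it to pass from modifications of a sample to
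modifications of a distribution, and Section~\ref{sec:grid} is a two-sided
version of that passage. The bit flipping in Section~\ref{sec:noisy} is the one
used by the \textsf{Change-types} procedure of~\cite{CFGLMS24}.

Separating testing from tolerant testing by erasing a proof of proximity is due
to Fischer and Fortnow~\cite{FF06}. Its combination with polynomial secret
sharing appears in Ben-Eliezer, Fischer, Levi and Rothblum~\cite{BFLR20}. We
recover names for the rows and columns using a rigid random matrix, in the
spirit of the robustly self-ordered graphs of Goldreich and
Wigderson~\cite{GW21}. Verifying a proof through random collisions follows the
birthday repetition of Aaronson, Impagliazzo and Moshkovitz~\cite{AIM14}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} defines the model and the repair value.
Section~\ref{sec:cross} introduces cross detailings. They are used in
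Section~\ref{sec:grid} to pass to a finite grid, and in Section~\ref{sec:noisy}
to handle sparse and noisy observations. Section~\ref{sec:alg} gives the
estimator, and Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distribution distances}

We write $[n]=\{1,\dots,n\}$, and $d_H$ for the normalized Hamming distance
between strings or matrices. The variation distance is denoted by $\dtv$, and
two random variables are \emph{$\delta$-close} if their distributions are at
variation distance at most $\delta$. For distributions over $\zo^n$,
$\dem(\mu,\tau)$ is the minimum of $\E[d_H(x,y)]$ over couplings of $x\sim\mu$
and $y\sim\tau$. It is a metric, and $\dem\le\dtv$. Entropy $H$, mutual
information $I$ and divergence $\KL$ use natural logarithms.

\subsection{The testing model}

A property $\calP$ specifies, for every $n$, a nonempty compact set of
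distributions over $\zo^n$. We write $\dem(\mu,\calP)$ for the distance of
$\mu$ from this set. An \emph{$\eps'$-tester} draws independent samples from
$\mu$ and queries their bits. It accepts with probability at least $2/3$ if
$\mu\in\calP$, and rejects with probability at least $2/3$ if
$\dem(\mu,\calP)>\eps'$. Its query complexity $q$ counts the queries to all
samples together. Samples that are never queried can be dropped, so we assume
that the number of samples satisfies $1\le s\le q$.

\begin{definition}[Noisy oracle]
A \emph{channel} $W$ is a pair of distributions $W_0,W_1$ over a finite set.
Its \emph{separation} is $\gamma=\frac12\sum_z(\sqrt{W_0(z)}-\sqrt{W_1(z)})^2$.
Whenever the \emph{$W$-oracle} draws a sample $x\sim\mu$, it also draws
$\tilde x_j\sim W_{x_j}$ independently for all $j\in[n]$. Every query to index
$j$ of this sample is answered by $\tilde x_j$. The algorithm knows $W$.
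\end{definition}

Erasing a bit with probability $1-\rho$ has separation $\rho$. Flipping it with
probability $(1-\rho)/2$ has separation $1-\sqrt{1-\rho^2}\ge\rho^2/2$.

\subsection{Canonical testers and the repair value}

Let $f:\zo^{s\times q}\to[0,1]$. We define $\rej(\tau)$ as the expectation of
$f$ on the matrix formed by $s$ independent samples of $\tau$ and $q$
independent uniform indices.

\begin{definition}[Repair value of a distribution]
We set $\Phi(\mu)=\min_\tau\{\dem(\mu,\tau)+\rej(\tau)\}$.
\end{definition}

The next lemma combines the canonical testers of~\cite{CFGMS23} with the
penalty argument of~\cite{CS26}.

\begin{lemma}\label{lem:canonical}
Let $\calP$ be index-invariant and have an $\eps'$-tester with $s_0$ samples
and $q_0$ queries, and let $0<\delta\le1/100$. There is $r=O(\log(1/\delta))$
such that for $s=rs_0$, $q=rq_0$ and every $n\ge q^2/\delta$, some
$f:\zo^{s\times q}\to[0,1]$ satisfies, for all $\mu$,
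\[
 \dem(\mu,\calP)-\eps'-\delta\le\Phi(\mu)\le\dem(\mu,\calP)+\delta .
\]
\end{lemma}

\begin{proof}
The majority of $r$ runs has error at most $\delta/2$. By index-invariance this
remains true if the indices are first permuted uniformly at random. Every newly
queried index is then uniform among the unused ones. So the run can be
simulated from the matrix of $s$ samples and $q$ distinct uniform indices. Let
$f$ be its rejection probability given this matrix. Independent indices are
distinct except with probability $q^2/2n\le\delta/2$. Hence
$\rej(\tau)\le\delta$ for $\tau\in\calP$, and $\rej(\tau)\ge1-\delta$ whenever
$\dem(\tau,\calP)>\eps'$.

For the upper bound, take $\tau$ to be a member of $\calP$ nearest to $\mu$.
For the lower bound, note that every $\tau$ satisfies
$\dem(\mu,\tau)\ge\dem(\mu,\calP)-\eps'$ or $\rej(\tau)\ge1-\delta$.
\end{proof}

\begin{definition}[Repair value of a matrix]
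A \emph{window} in an $N\times N$ matrix is a pair $(R,C)$, where $R$ is an
ordered tuple of $s$ distinct rows and $C$ is an ordered tuple of $q$ distinct
columns. For $x,y\in\zo^{s\times q}$ let
$\loss(x,y)=\ind[x_{11}\ne y_{11}]+f(y)\in[0,2]$. For $X\in\zo^{N\times N}$ we set
\[
 \Phi(X)=\min_{Y\in\zo^{N\times N}}\ \E_{(R,C)}\big[\loss(X[R,C],Y[R,C])\big],
\]
where the window is uniformly random.
\end{definition}

The first term of the loss averages to $d_H(X,Y)$. Therefore
\begin{equation}\label{eq:lip}
 0\le\Phi(X)\le1\qquad\text{and}\qquad|\Phi(X)-\Phi(X')|\le d_H(X,X').
\end{equation}
Permuting the rows or the columns of $X$ does not change $\Phi(X)$.

\subsection{Some useful inequalities}

We use Pinsker's inequality in its averaged form: for random distributions $P$
and $Q$, if $\E[\KL(P\|Q)]\le2\delta^2$ then $\E[\dtv(P,Q)]\le\delta$. For a sum
$S$ of independent indicators we use the Chernoff bounds
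$\Pr[S>2\E S]\le e^{-\E S/3}$, and $\Pr[S\ge t]\le2^{-t}$ for $t\ge6\E S$.

\begin{lemma}\label{lem:channel}
Let $W$ have separation $\gamma$, and write $W_p=pW_1+(1-p)W_0$. Then
$\KL(W_p\|W_{p'})\ge\gamma(p-p')^2/2$.
\end{lemma}

\begin{proof}
We use the standard bound $\KL(P\|Q)\ge\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$.
Pointwise we have $\sqrt{W_p}+\sqrt{W_{p'}}\le2(\sqrt{W_0}+\sqrt{W_1})$ and
$|W_p-W_{p'}|=|p-p'||W_1-W_0|$. Thus
$|\sqrt{W_p}-\sqrt{W_{p'}}|\ge\frac12|p-p'||\sqrt{W_1}-\sqrt{W_0}|$. Squaring
and summing gives the claim.
\end{proof}

\begin{lemma}\label{lem:triples}
Take three independent lists of i.i.d.\ samples, of lengths $n_1,n_2,n_3$. Let
$0\le\psi\le\Lambda$ be a function of one element from each list. Suppose that
whenever two arguments are fixed, the expectation of $\psi$ over the third is
at most $\Lambda'$. Then the average of $\psi$ over all $n_1n_2n_3$ triples has
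variance at most
\[
 \Lambda'^2\Big(\frac1{n_1}+\frac1{n_2}+\frac1{n_3}\Big)+\frac{\Lambda\Lambda'}{n_1n_2n_3}.
\]
\end{lemma}

\begin{proof}
Disjoint triples are independent, and at most a $\sum_i1/n_i$ fraction of the
pairs of triples intersect. For two distinct triples, integrating out an
unshared argument bounds the expected product by
$\Lambda'\E\psi\le\Lambda'^2$. For equal triples it is at most
$\Lambda\E\psi\le\Lambda\Lambda'$.
\end{proof}

\section{Cross detailings}\label{sec:cross}

In Sections~\ref{sec:cross}--\ref{sec:noisy} we fix $0<\delta\le1/100$,
integers $1\le s\le q$, a function $f$, and
\[
 K=\lceil sq/\delta^2\rceil,\qquad N\ge10K^4 .
\]

\begin{definition}[Exchangeable array]
An \emph{exchangeable array} consists of finitely supported random variables:
side information $S$, row data $(\xi_i)_{i\in[N]}$, column data
$(\zeta_j)_{j\in[N]}$, and entries $(A_{ij})_{i,j\in[N]}$ from an alphabet of
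size at most $4$. Their joint distribution must be unchanged by any permutation
of the subscripts $i$ and any permutation of the subscripts $j$, with $S$ left
as it is.
\end{definition}

\begin{definition}[Cross detailing]
For $0\le k\le K$ let $a=ks$ and $b=kq$. The \emph{cross} of level $k$ is the
set of positions $(i,j)$ with $i\le a$ or $j\le b$. Its \emph{core}, and the
\emph{labels} of a row $i>a$ and of a column $j>b$, are
\[
 \Gamma=\big(S,(\xi_i)_{i\le a},(\zeta_j)_{j\le b},(A_{ij})_{i\le a,j\le b}\big),\quad
 U_i=\big(\xi_i,(A_{ij})_{j\le b}\big),\quad
 V_j=\big(\zeta_j,(A_{ij})_{i\le a}\big).
\]
The \emph{kernel} $\kappa(\Gamma,U_i,V_j)$ is the conditional distribution of
$A_{ij}$ given $(\Gamma,U_i,V_j)$. By exchangeability the function $\kappa$
does not depend on $(i,j)$. We define it arbitrarily on arguments of
probability zero.
\end{definition}

\begin{lemma}\label{lem:cross}
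Every exchangeable array has a level $k<K$ such that the following holds for
every window $(R,C)$ that avoids the cross. Let
$\calD=(\Gamma,(U_i)_{i\in R},(V_j)_{j\in C})$. Given $\calD$, draw
$\tilde A_{ij}\sim\kappa(\Gamma,U_i,V_j)$ independently for $i\in R$ and
$j\in C$. Then $(\calD,A[R,C])$ and $(\calD,\tilde A[R,C])$ are $\delta$-close.
\end{lemma}

\begin{proof}
Let $h(k)=H(A_{NN}\mid\Gamma,U_N,V_N)$ at level $k$. Since $0\le h(k)\le\ln4$,
some $k<K$ has $h(k)-h(k+1)\le(\ln4)/K$. Fix this level.

Consider an entry $A_{ij}$ of the window. Conditioning on $\calD$ and on all
the other entries of the window is the same as conditioning on the core and the
two labels for a larger cross, whose rows are $[a]\cup R\setminus\{i\}$ and
whose columns are $[b]\cup C\setminus\{j\}$. That cross has fewer than $(k+1)s$
rows and fewer than $(k+1)q$ columns. By exchangeability, the entropy of
$A_{ij}$ under this conditioning is at least $h(k+1)$. The chain rule now gives
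$H(A[R,C]\mid\calD)\ge sq\,h(k+1)$.

The expected divergence of the distribution of $A[R,C]$ given $\calD$ from the
product of the kernels equals
\[
 sq\,h(k)-H(A[R,C]\mid\calD)\le sq(\ln4)/K\le2\delta^2 .
\]
The lemma follows by Pinsker's inequality.
\end{proof}

\section{From the distribution to a finite grid}\label{sec:grid}

Draw samples $\xi_1,\dots,\xi_N\sim\mu$ and uniform indices
$\zeta_1,\dots,\zeta_N\in[n]$, all independently. The \emph{grid} is the matrix
$X$ in which $X_{ij}$ is the bit of $\xi_i$ at index $\zeta_j$.

\begin{lemma}\label{lem:grid}
If $n\ge q^2/\delta$, then $\E|\Phi(X)-\Phi(\mu)|\le8\delta$.
\end{lemma}

The difficulty is to turn a repair of $X$ into a repair of $\mu$. Let $Y$ be
uniformly random among the minimizers in the definition of $\Phi(X)$. Then
$(\xi,\zeta,Y)$ is an exchangeable array with trivial side information. We fix
the level given by Lemma~\ref{lem:cross}, and let $(R,C)$ consist of the last
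$s$ rows and the last $q$ columns. We first make the labels of this window
independent.

\begin{lemma}\label{lem:labels}
There is a random variable $G$ that determines $\Gamma$ and satisfies the
following.
\begin{enumerate}
\item Given $G$, the labels $U_i$ for $i\in R$ have a common distribution
$\pi_G$, and the labels $V_j$ for $j\in C$ have a common distribution $\pi'_G$.
\item Replacing these $s+q$ labels by independent draws from $\pi_G$ and
$\pi'_G$ changes their joint distribution with $G$ by at most $\delta$ in
variation distance.
\item $I(\xi_N;G)\le\delta^2$ and $I(\zeta_N;G)\le\delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le t\le2K^2$, let $G_t$ consist of $\Gamma$, the labels of the rows
$a+1,\dots,a+ts$, and the labels of the columns $b+1,\dots,b+tq$. All these
subscripts are at most $3K^2q\le N/2$. Item~1 holds for every $G_t$ by
exchangeability.

Besides some $\xi_i$ and $\zeta_j$ with $i,j\le N/2$, the variable $G_t$
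contains at most
\[
 ab+2K^2(sb+qa)\le5K^3sq\le\delta^2N/2
\]
bits of $Y$. The samples $\xi_i$ with $i>N/2$ are independent of each other and
of those $\xi_i$ and $\zeta_j$. Hence
$\sum_{i>N/2}I(\xi_i;G_t)\le I((\xi_i)_{i>N/2};G_t)\le\delta^2N/2$. The terms of
the sum are equal, so $I(\xi_N;G_t)\le\delta^2$. The same argument applies to
$\zeta_N$, which proves Item~3 for every $G_t$.

Let $u(t)=H(U_N\mid G_t)$ and $v(t)=H(V_N\mid G_t)$. Given $G_t$ and all the
other labels of the window, a row label has entropy at least $u(t+1)$ and a
column label has entropy at least $v(t+1)$, again by exchangeability. So given
$G_t$, the expected divergence of the joint distribution of the labels from the
product of their marginals is at most
\[
 \Delta_t=s\big(u(t)-u(t+1)\big)+q\big(v(t)-v(t+1)\big).
\]
The label $U_N$ consists of $\xi_N$ and $b$ bits, and $G_0=\Gamma$. Thus
\[
 u(0)-u(2K^2)=I(U_N;G_{2K^2}\mid\Gamma)\le I(\xi_N;G_{2K^2})+b\le b+1\le Kq .
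\]
Similarly $v(0)-v(2K^2)\le Ks$. Therefore
$\sum_{t<2K^2}\Delta_t\le2Ksq\le2K^2\delta^2$, and some $t$ has
$\Delta_t\le\delta^2$. We take $G=G_t$, and Item~2 follows by Pinsker's
inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $\tau$ attain $\Phi(\mu)$, and couple each $\xi_i$ optimally with a sample
of $\tau$. Restricting these samples to $\zeta_1,\dots,\zeta_N$ gives a matrix
whose expected loss against $X$ is $\Phi(\mu)$. Hence $\E\Phi(X)\le\Phi(\mu)$.

For the other direction, exchangeability gives
$\E\Phi(X)=\E[\loss(X[R,C],Y[R,C])]$. Note that $X[R,C]$ is a function of the
labels. Consider the following \emph{ideal window}: draw $G$, then $s$
independent labels from $\pi_G$ and $q$ independent labels from $\pi'_G$, and
then the entries of $Y$ independently from the kernel. By
Lemma~\ref{lem:cross} and Item~2 of Lemma~\ref{lem:labels}, it is
$2\delta$-close to the true window. Its expected loss is therefore at most
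$\E\Phi(X)+4\delta$.

We now realize the ideal window by a distribution over $\zo^n$. Fix $G$, and
write $\xi(U)$ and $\zeta(V)$ for the first components of the labels. Let $e_1$
be the variation distance between $\mu$ and the distribution of $\xi(U)$ for
$U\sim\pi_G$. Let $e_2$ be the variation distance between the uniform
distribution and the distribution of $\zeta(V)$ for $V\sim\pi'_G$. By Item~3
and Pinsker's inequality, $\E e_1\le\delta$ and $\E e_2\le\delta$.

Couple a uniform $j\in[n]$ with $V\sim\pi'_G$ so that
$\Pr[\zeta(V)\ne j]=e_2$. Independently for every $j\in[n]$, draw $V^j$ from the
conditional distribution of $V$ given $j$. These choices define a distribution
$\tau$: draw $U\sim\pi_G$, and output the string $y$ whose bits are drawn
independently as $y_j\sim\kappa(\Gamma,U,V^j)$. We have
\[
 \dem(\mu,\tau)\le e_1+\Pr_j[\zeta(V^j)\ne j]
   +\Pr_{j,U,y}\big[\xi(U)_{\zeta(V^j)}\ne y_j\big].
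\]
On average over $G$ and the $V^j$, the first two terms are at most $\delta$
each, and the third is the first term of the ideal loss.

If $j_1,\dots,j_q$ are independent uniform indices, then
$V^{j_1},\dots,V^{j_q}$ can be coupled with independent draws from $\pi'_G$ so
that they agree unless an index repeats. Hence $\E\,\rej(\tau)$ exceeds the
second term of the ideal loss by at most $q^2/n\le\delta$. Altogether,
\[
 \Phi(\mu)\le\E[\dem(\mu,\tau)+\rej(\tau)]\le\E\Phi(X)+7\delta .
\]

Finally, by~\eqref{eq:lip}, changing one $\xi_i$ or one $\zeta_j$ changes
$\Phi(X)$ by at most $1/N$. The Efron--Stein inequality bounds the variance of
$\Phi(X)$ by $1/N\le\delta^2$, which completes the proof.
\end{proof}

\section{Estimating the repair value from sparse noisy entries}\label{sec:noisy}

Fix a channel $W$ of separation $\gamma>0$. A \emph{$p$-observation} of a matrix
$X$ selects every position $e$ independently with probability $p$. It lists the
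selected positions, each with an independent symbol $\tilde X_e\sim W_{X_e}$.

\begin{lemma}\label{lem:noisy}
Let $m=\lceil8Kq/(\gamma\delta^2)\rceil$ and $N\ge\max\{10K^4,m/\delta\}$. There
is a randomized map $\mathsf{Est}$ such that for every $X\in\zo^{N\times N}$, an
$(m/N)$-observation $O$ of $X$ satisfies
$\E|\mathsf{Est}(O)-\Phi(X)|\le21\delta$.
\end{lemma}

We first let $X$ be random, with an arbitrary known distribution. Let $Y=Y(X)$
be a fixed minimizer in the definition of $\Phi(X)$, and let
$\varphi=\lfloor\Phi(X)/\delta\rfloor$. Let $\Pi=(\pi,\sigma)$ be a pair of
uniformly random permutations of $[N]$, independent of each other and of
everything else. Let $Z$ consist of $\varphi$ and of all entries of $X$ and $Y$
that lie in one of the rows $\pi(1),\dots,\pi(Ks)$ or in one of the columns
$\sigma(1),\dots,\sigma(Kq)$. Then
\begin{equation}\label{eq:HZ}
 H(Z\mid\Pi)\le\ln(1+1/\delta)+2KqN\ln4\le4KqN .
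\end{equation}

\subsection{A cross adds little to the observation}

\begin{lemma}\label{lem:uninformative}
There is $p\le m/N$ such that a $p$-observation $O$ of $X$ satisfies
\[
 \sum_{e\in[N]^2}\E\big|\Pr[X_e=1\mid O,\Pi,Z]-\Pr[X_e=1\mid O]\big|\le2\delta N^2 .
\]
\end{lemma}

\begin{proof}
Draw $\tilde X_e$ for all positions $e$. Let $O_p$ be a $p$-observation, and let
$O_p^{-e}$ be its part outside $e$. The quantity $I(Z;O_p\mid\Pi)$ is the
expectation of $I(Z;(\tilde X_e)_{e\in E}\mid\Pi)$ over a $p$-random set $E$.
Differentiating this polynomial in $p$ and using the chain rule, we get
\[
 \frac{d}{dp}I(Z;O_p\mid\Pi)=\sum_eI(Z;\tilde X_e\mid O_p^{-e},\Pi).
\]
By~\eqref{eq:HZ} and the mean value theorem, for some $p\le m/N$ this sum is at
most $4KqN^2/m\le\gamma\delta^2N^2/2$.

Let $\hat p_e=\Pr[X_e=1\mid O_p^{-e},\Pi,Z]$ and
$\bar p_e=\Pr[X_e=1\mid O_p^{-e}]$. The term of $e$ in the sum equals
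$\E[\KL(W_{\hat p_e}\|W_{\bar p_e})]$. Lemma~\ref{lem:channel} gives
$\sum_e\E(\hat p_e-\bar p_e)^2\le\delta^2N^2$, and so
$\sum_e\E|\hat p_e-\bar p_e|\le\delta N^2$. The two probabilities in the
statement equal $\hat p_e$ and $\bar p_e$ unless $e$ is selected, which happens
with probability $p\le\delta$.
\end{proof}

\subsection{Transferring a repair}

\begin{lemma}\label{lem:transfer}
Let $O$ be as in Lemma~\ref{lem:uninformative}. Given $O$, draw $X'$ from the
conditional distribution of $X$, independently of $X$ and $\Pi$. Then
$\E|\Phi(X)-\Phi(X')|\le21\delta$.
\end{lemma}

\begin{proof}
The variables
\[
 S=(O,\varphi),\quad\xi_i=\pi(i),\quad\zeta_j=\sigma(j),\quad
 A_{ij}=(x_{ij},y_{ij})=(X_{\pi(i)\sigma(j)},Y_{\pi(i)\sigma(j)})
\]
form an exchangeable array. Fix the level given by Lemma~\ref{lem:cross}. For
$(i,j)$ outside the cross, let $\kappa_{ij}=\kappa(\Gamma,U_i,V_j)$. This is a
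distribution over $\zo^2$, and we let $p_{ij}$ be the probability that its first
bit is $1$. Primed symbols denote the same objects built from $(X',O,\Pi)$,
which has the same distribution as $(X,O,\Pi)$.

\emph{The biases are close.} Write $e=(\pi(i),\sigma(j))$. The tuple
$(\Gamma,U_i,V_j)$ involves $\pi$ only on $[a]\cup\{i\}$ and $\sigma$ only on
$[b]\cup\{j\}$. Given these values, the rest of $\Pi$ is independent of
$(X,O)$. Thus $p_{ij}=\Pr[X_e=1\mid\Gamma,U_i,V_j,\Pi]$. This conditioning
includes $(O,\Pi)$ and is a function of $(O,\Pi,Z)$. By Jensen's inequality and
Lemma~\ref{lem:uninformative},
\[
 \sum_{i>a,\,j>b}\E\big|p_{ij}-\Pr[X_e=1\mid O,\Pi]\big|\le2\delta N^2 .
\]
The same holds for $p'_{ij}$, with the same subtracted term. Therefore
\begin{equation}\label{eq:biases}
 \sum_{i>a,\,j>b}\E|p_{ij}-p'_{ij}|\le4\delta N^2 .
\end{equation}

\emph{The new repair.} We define matrices $\hat x$ and $\hat y$. On the cross
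both equal $x$. Independently for every other position we do the following.
\begin{enumerate}
\item If $x_{ij}=1$ and $p'_{ij}<p_{ij}$, flip the bit with probability
$(p_{ij}-p'_{ij})/p_{ij}$. If $x_{ij}=0$ and $p'_{ij}>p_{ij}$, flip it with
probability $(p'_{ij}-p_{ij})/(1-p_{ij})$. Otherwise keep it. Call the result
$\hat x_{ij}$.
\item Draw $\hat y_{ij}$ as the second bit of $\kappa'_{ij}$, conditioned on the
first bit being $\hat x_{ij}$.
\end{enumerate}
When the input bit is distributed as $\Ber(p_{ij})$, this process flips it with
probability $|p_{ij}-p'_{ij}|$, and the resulting pair is distributed exactly as
$\kappa'_{ij}$.

Fix a window $(R,C)$ that avoids the cross, and let $\calD$ and $\calD'$ be as
in Lemma~\ref{lem:cross}. Both contain $O$, the values of $\pi$ on $[a]\cup R$,
and the values of $\sigma$ on $[b]\cup C$. Given these common data,
$(\calD,A[R,C])$ and $(\calD',A'[R,C])$ are independent. So conditioning also on
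$\calD'$ does not change the distribution of $A[R,C]$ given $\calD$, and
likewise with the roles exchanged.

The same reasoning applies to a single position. It shows that $x_{ij}$ is
distributed as $\Ber(p_{ij})$ given both $(\Gamma,U_i,V_j)$ and
$(\Gamma',U'_i,V'_j)$. By~\eqref{eq:biases} we obtain
$\E[d_H(x,\hat x)]\le4\delta$.

For the whole window we apply Lemma~\ref{lem:cross} twice, jointly with
$(\calD,\calD')$. First, $x[R,C]$ is $\delta$-close to independent
$\Ber(p_{ij})$ bits, so $(\hat x,\hat y)[R,C]$ is $\delta$-close to independent
draws from the $\kappa'_{ij}$. Second, these draws are $\delta$-close to
$(x',y')[R,C]$. The event $\mathcal E=\{\varphi>\varphi'\}$ is determined by
$(\calD,\calD')$, and hence
\[
 \E\big[\ind_{\mathcal E}\,\loss(\hat x[R,C],\hat y[R,C])\big]
 \le\E\big[\ind_{\mathcal E}\,\loss(x'[R,C],y'[R,C])\big]+4\delta .
\]

\emph{Conclusion.} The fraction of windows that meet the cross is at most
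$(sa+qb)/N\le\delta$. Averaging over all windows thus gives
$\E[\ind_{\mathcal E}\Phi(\hat x)]\le\E[\ind_{\mathcal E}\Phi(X')]+6\delta$.
By~\eqref{eq:lip} we have $\Phi(X)=\Phi(x)\le\Phi(\hat x)+d_H(x,\hat x)$. Since
$\Phi(X)>\Phi(X')$ on $\mathcal E$, it follows that
\[
 \E\big[\ind_{\mathcal E}\,|\Phi(X)-\Phi(X')|\big]\le10\delta .
\]
By symmetry the event $\varphi<\varphi'$ contributes at most $10\delta$ as well.
When $\varphi=\varphi'$ the difference is less than $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noisy}]
Consider the zero-sum game in which one player picks $X$, and the other picks a
map from observations to values of $\Phi$ and pays its expected absolute error
on an $(m/N)$-observation of $X$. Both players have finitely many strategies.
Against any distribution of $X$, the second player can thin the observation to
the rate $p$ of Lemma~\ref{lem:uninformative}, draw $X'$ as in
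Lemma~\ref{lem:transfer}, and answer $\Phi(X')$. This costs at most $21\delta$.
By the minimax theorem, a single mixed strategy costs at most $21\delta$ against
every $X$.
\end{proof}

\section{The estimation algorithm}\label{sec:alg}

\begin{theorem}\label{thm:upper}
Let $\calP$ be an index-invariant property that has an $\eps'$-tester with $s_0$
samples and $q_0$ exact queries. Let $\eps\in(0,1)$, let $W$ have separation
$\gamma>0$, and let $n\ge\mathrm{poly}(q_0,1/\eps,1/\gamma)$ for a suitable
absolute polynomial. There is a non-adaptive algorithm that uses the $W$-oracle,
draws
\[
 \tilde O\Big(\frac{s_0^4q_0^4}{\eps^8}+\frac{s_0q_0^2}{\gamma\eps^5}\Big)
 \text{ samples, makes at most }
 \tilde O\Big(\frac{s_0q_0^2}{\gamma\eps^4}\Big)\text{ queries to each of them,}
\]
and outputs a value $\tilde d$ that with probability at least $2/3$ satisfies
\[
 \dem(\mu,\calP)-\eps'-\eps\le\tilde d\le\dem(\mu,\calP)+\eps .
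\]
\end{theorem}

\begin{framed}
\noindent Procedure \textsf{Estimate-Distance}

\noindent\textbf{Input:} The $W$-oracle for $\mu$, a tester for $\calP$, and $\eps$.\\
\textbf{Output:} An estimate of $\dem(\mu,\calP)$.
\begin{enumerate}
\item Set $\delta=\eps/100$ and take $s,q,f$ from Lemma~\ref{lem:canonical}. Set
$K=\lceil sq/\delta^2\rceil$, $m=\lceil8Kq/(\gamma\delta^2)\rceil$ and
$N=\max\{10K^4,\lceil m/\delta\rceil\}$.
\item Select each $(i,j)\in[N]^2$ independently with probability $m/N$. If some
row has more than $2m$ selected positions, \textbf{return} $0$.
\item Draw $N$ samples and $N$ independent uniform indices. For every selected
$(i,j)$, query the $i$-th sample at the $j$-th index. Let $O$ list the selected
positions and the answers.
\item \textbf{Return} $\mathsf{Est}(O)$, where $\mathsf{Est}$ is given by
Lemma~\ref{lem:noisy}.
\end{enumerate}
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
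The procedure draws $N$ samples and makes at most $2m$ queries to each, which
gives the stated bounds. We require $n\ge N^2/\delta$.

Step~2 returns $0$ with probability at most $Ne^{-m/3}\le\delta$, because
$N\le m^4$, $1/\delta\le m$ and $m\ge10^8$. The indices are distinct except with
probability $N^2/n\le\delta$, and for distinct indices the noise is independent
across the positions of the grid $X$. So the output is $2\delta$-close to the
value of $\mathsf{Est}$ on an $(m/N)$-observation of $X$. All the values lie in
$[0,1]$, and Lemmas~\ref{lem:grid} and~\ref{lem:noisy} give
\[
 \E|\tilde d-\Phi(\mu)|\le2\delta+21\delta+8\delta=31\delta .
\]
By Markov's inequality, $|\tilde d-\Phi(\mu)|\le93\delta$ with probability at
least $2/3$. Lemma~\ref{lem:canonical} completes the proof.
\end{proof}

\section{The lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $\eps_0,c_0>0$ such that for all sufficiently large
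$q$ and all $1\le s\le q$, some index-invariant property $\calP$ satisfies the
following.
\begin{enumerate}
\item For every $\eps\in(0,1)$ and every $n$, it has an $\eps$-tester with
$s\eps^{-2}\polylog q$ samples and $q\eps^{-2}\polylog q$ exact queries.
\item The following holds for infinitely many $n$ and every channel $W$ of
separation $\gamma>0$. Suppose that a possibly adaptive algorithm makes at most
$2^{sq^2/8}$ queries to the $W$-oracle, and estimates $\dem(\mu,\calP)$ to within
$\eps_0$ with probability at least $2/3$. Then in some execution, more than
$s^3q^3/12$ samples each receive more than $c_0sq^2/(\gamma\log^2q)$ queries.
\end{enumerate}
\end{theorem}

The notation of Sections~\ref{sec:cross}--\ref{sec:alg} is no longer in force.
We set $\delta=10^{-6}$. Lemma~\ref{lem:csp} provides an absolute constant $g>0$.
We then take a sufficiently small constant $\eta>0$ with $1/\eta$ an integer,
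and let $q$ be large in terms of $\eta$. Constants hidden by $O(\cdot)$ do not
depend on $\eta$, and $o(1)$ refers to $q\to\infty$. Finally,
$T=\lceil(\log q)^{c_1}\rceil$ for a sufficiently large constant $c_1$.

\subsection{Codes and constraints}

Let $\F$ be a field of characteristic $2$ with $sq^2\le|\F|<2sq^2$. Put
$D=|\F|/2$ and $A=s^2q$, and identify the set $\Z_A$ with a subset of $\F$. Fix
an $\F_2$-linear code on $\F$ of length $O(\log q)$ and relative distance at
least $1/4$, as given by the Gilbert--Varshamov bound.

For a polynomial $p$ over $\F$ of degree less than $D+3$, let $\enc(p)\in\zo^L$
be the concatenation of the codewords of $p(t)$ over all $t\ne0$. Here
$D\le L=O(D\log q)$, and distinct polynomials have encodings at relative
distance at least $1/10$. We regard $a\in\F$ also as a constant polynomial. Let
$\calL\subseteq\zo^{3L}$ consist of the triples $(\enc(p),\enc(z),\enc(a))$ for
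which $\deg p<D+3$, $\deg z<D$, and
\[
 p(t)\equiv a+it+z(i)t^2\pmod{t^3}\qquad\text{for some }i\in\F .
\]
By fast interpolation, $\calL$ is decided by a circuit of size $L\polylog q$.

We use the following theorem of Dinur, which builds on~\cite{BS08}.

\begin{lemma}[\cite{Din07}; see {\cite[Lemma 2.9]{BFLR20}}]\label{lem:pcpp}
Suppose that a set of strings is decided by a Boolean circuit of size $t$, and
fix a constant $\delta'>0$. There is a verifier that makes a constant number of
queries to an input string and to a proof of $t\polylog t$ bits, with the
following guarantees. Every member of the set has a proof that is always
accepted. An input that is $\delta'$-far from the set is rejected with
probability at least $1/2$, whatever the proof is.
\end{lemma}

\begin{lemma}\label{lem:csp}
There is a list of $M$ constraints over $3L$ Boolean \emph{input} variables and
$B$ Boolean \emph{auxiliary} variables, where $B$ is prime,
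$L\le B\le L\polylog q$ and $M=\Theta(B)$, that satisfies the following for an
absolute constant $g>0$.
\begin{enumerate}
\item Each constraint $c$ involves two distinct variables $v_c$ and $w_c$, where
$w_c$ is auxiliary. Each auxiliary variable appears in $O(1)$ constraints, and
each input variable in $O(M/L)$ constraints.
\item Every assignment violates at least a $3/10$ fraction of the constraints.
Every member of $\calL$ extends to an assignment that violates exactly this
fraction.
\item An assignment whose input part is $\delta$-far from $\calL$ violates at
least a $3/10+g$ fraction.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pcpp} with $\delta'=\delta/2$. Each outcome of the
verifier's coins is a test on $O(1)$ bits. By a Chernoff bound and a union bound
over inputs and proofs, there is a list of $L\polylog q$ of these tests (and at
least $3L$ of them) such that a $\delta/2$-far input with any proof fails at
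least a quarter of the list.

Replace every input variable in these tests by an auxiliary copy. Add equality
tests between the inputs and their copies, repeated equally often so that they
form between a third and two thirds of the list. If the input is $\delta$-far,
then either the copy is $\delta/2$-far or a $\delta/2$ fraction of the
equalities fail. In both cases a constant fraction of the tests fail.

Write each test as $O(1)$ clauses of three literals, using $O(1)$ new variables.
Bound the number of occurrences of the auxiliary variables by the expander
replacement of~\cite{PY91}. Both steps preserve perfect completeness, and change
the size and the soundness by constant factors. Every clause contains at most
one input variable.

Finally apply the gadget of~\cite{GJS76}, which replaces a clause by ten clauses
of at most two literals, using one new variable. If the original clause is
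satisfied then the best value of the new variable satisfies exactly seven of the
ten, and otherwise at most six can be satisfied. Give each constraint that has a
single variable a fresh dummy second variable, and add unused variables to make
$B$ prime.
\end{proof}

\subsection{The input distributions}

Each index, or column, has a label of one of five kinds, listed below with their
total masses. Within a kind all labels have equal mass. We consider only the
values of $n$ for which these masses can be realized exactly.
\begin{center}
\begin{tabular}{llll}
Kind & Label & Mass & Represents\\\hline
data & $v\in[L]$ & $\eta$ & variable $v$ of the first input block\\
table & $(v,\sigma)\in[L]\times\Z_A$ & $\eta^2$ & variable $v$ of the second input block\\
address & $v\in[L]$ & $\eta^2$ & variable $v$ of the third input block\\
proof & $\beta\in\F_B$ & $\eta^2$ & an auxiliary variable that depends on the row\\
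key & an element of $[d]$ & the rest & nothing
\end{tabular}
\end{center}
Each sample, or row, also has a label, which is uniform within its kind. With
probability $\eta/2$ it is a \emph{data row}, with a label
$(\alpha_1,\alpha_2)\in\F_B^*\times\F_B$. With probability $\eta/2$ it is a
\emph{witness row}, with a label $\sigma'\in\Z_A$. Otherwise it is a \emph{key
row}, with a label in $[d]$. Labels of different kinds count as different.

In a data row, a proof column $\beta$ represents the auxiliary variable
$\alpha_1\beta+\alpha_2$. The fraction $\lambda(v)$ of the columns that represent
a variable $v$ is the same in all data rows, and is $\eta/L$, $\eta^2/L$ or
$\eta^2/B$. If $\deg(v)$ is the number of constraints that involve $v$, then by
Lemma~\ref{lem:csp},
\begin{equation}\label{eq:deg}
 \frac{\deg(v)}{M\lambda(v)}=O(\eta^{-2}).
\end{equation}

\begin{lemma}\label{lem:key}
For some $d=\Theta(\log q)$ there are bits $H(u,u')$, defined for the pairs of a
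row label and a column label of which at least one is a key, that satisfy the
following.
\begin{enumerate}
\item The words $(H(u,k))_{k\in[d]}$ of the row labels $u$ have weight at least
$0.4d$ and pairwise differ in at least $0.4d$ places. The same holds for the
words $(H(k,u'))_{k\in[d]}$ of the column labels $u'$.
\item If $h,h':[d]\to[d]$ and one of them moves at least $d/200$ points, then
$H(h(k),h'(k'))\ne H(k,k')$ for at least $d^2/1000$ pairs $(k,k')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the bits uniformly at random. There are $q^{O(1)}$ labels, so Item~1
holds with probability $1-o(1)$ when $d$ is a large enough multiple of $\log q$.

For Item~2, join every pair $(k,k')$ that is moved by $(h,h')$ to its image.
This gives at least $d^2/200$ edges, and each component has at most one cycle.
Deleting one edge from each cycle leaves a forest with at least $d^2/400$ edges.
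The disagreements of $H$ along the edges of a forest are independent fair bits.
So the claim fails with probability $e^{-\Omega(d^2)}$, and we take a union
bound over the $d^{2d}$ pairs of maps.
\end{proof}

\begin{definition}[The distribution $\mu_z$]
Let $z=(z_a)_{a\in\Z_A}$ be a table of functions $z_a:\F\to\F$. To sample from
$\mu_z$, draw a row label. Wherever the row or the column is a key, the entry is
given by $H$. For a data row, also draw a uniform \emph{address} $a\in\Z_A$, a
uniform $i\in\F$ and a uniform polynomial $p_0$ of degree less than $D$. Set
\[
 p(t)=a+it+z_a(i)t^2+t^3p_0(t),
\]
and write $\enc(p)_v$ in every data column with label $v$. All the remaining
entries are $0$.

The table $z$ is \emph{structured} if every $z_a$ is a polynomial of degree less
than $D$. It is \emph{far} if no $z_a$ agrees with such a polynomial on more
than $2/3$ of $\F$.
\end{definition}

Every string in the support of $\mu_z$ has relative weight at least $0.3$.

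\subsection{The property and its tester}

In the following procedure all indices are drawn uniformly and independently.
Ties are broken by a fixed rule that does not use the numerical values of the
indices.

\begin{framed}
\noindent Procedure \textsf{Check}

\noindent\textbf{Input:} Exact access to a distribution $\nu$ over $\zo^n$.\\
\textbf{Output:} \textbf{Accept} or \textbf{Reject}.
\begin{enumerate}
\item \emph{Set-up.} Draw $T$ anchor samples and $T$ anchor indices, and read
the resulting matrix. Assign a key in $[d]$ to every anchor so as to minimize
the number of entries that disagree with $H$.

To \emph{decode} a sample, read it at the anchor indices and choose the row
label whose $H$-values on the assigned keys fit best. An index is decoded in the
same way, using the anchor samples.

Draw and decode $T$ more indices. To \emph{read the address} of a sample, query
it at those of them that were decoded as address columns, and choose the
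$a\in\Z_A$ for which $\enc(a)$ fits best.

\item \emph{Row check.} Draw and decode $sT$ samples and two lists of $qT$
indices. A triple $(y,j,j')$ \emph{matches} a constraint $c$ if, by the decoded
labels, $y$ is a data row in which $j$ represents $v_c$ and $j'$ represents
$w_c$. \textbf{Reject} if more than $T^4$ triples match some constraint.
Otherwise query the matching triples, and compute the average over all triples of
\[
 \sum_c\frac{\ind[(y,j,j')\text{ matches }c\text{ and }(y_j,y_{j'})\text{ violates }c]}
 {M\lambda(v_c)\lambda(w_c)} .
\]
\textbf{Reject} if it exceeds $\frac\eta2\big(\frac3{10}+\frac{\delta g}2\big)$.

\item \emph{Column check.} Draw and decode two lists of $sT$ samples and one
list of $qT$ indices, and read the addresses in the first list. A triple
$(y,y',j)$ \emph{matches} if $y$ is decoded as a data row with address $a$, $y'$
as a witness row $\sigma'$, and $j$ as a table column $(v,\sigma)$, where
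$a=\sigma+\sigma'$ in $\Z_A$. \textbf{Reject} if more than $T^4$ triples match,
or if some matching triple has $y_j\ne y'_j$. Otherwise \textbf{Accept}.
\end{enumerate}
\end{framed}

The procedure uses $O(sT)$ samples and $O(qT^4)$ queries. To turn it into a
property, say that a sample is \emph{kept} if it has a $1$ in at least one of $T$
random indices. Let $w(\nu)$ be the probability of this event, and let $\nu^+$ be
the distribution of a kept sample. Define
\[
 R(\nu)=w(\nu)\cdot\Pr[\textsf{Check}\text{ rejects }\nu^+],
 \qquad\calP=\{\nu:R(\nu)\le1/3\},
\]
where $R(\nu)=0$ if $w(\nu)=0$. The function $R$ is continuous and invariant
under permutations of the indices, so $\calP$ is an index-invariant property.

\begin{lemma}\label{lem:testable}
The property $\calP$ satisfies Item~1 of Theorem~\ref{thm:lower}.
\end{lemma}

\begin{proof}
Replacing a sample by $0^n$ with probability $\eps$ leaves $\nu^+$ unchanged and
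multiplies $R(\nu)$ by $1-\eps$. Hence $\dem(\nu,\calP)>\eps$ implies
$R(\nu)>(1+\eps)/3$, and it suffices to estimate $R(\nu)$ to within $\eps/6$.

Draw a sample, and if it is kept, run \textsf{Check} on fresh kept samples. This
experiment ends in rejection with probability $R(\nu)$. Its expected number of
samples is at most $1+w(\nu)\cdot O(sT)/w(\nu)=O(sT)$, and its expected number of
queries is $O(qT^4)$. Repeat it $O(\eps^{-2})$ times, and stop if either cost
exceeds $100$ times the bound on its expectation.
\end{proof}

For the next two subsections, suppose that $\dem(\mu_z,\nu)\le100\eta^3$. We draw
each sample $y\sim\nu$ together with an \emph{original} $x\sim\mu_z$, using a
coupling with $\E[d_H(x,y)]\le100\eta^3$. The true label and address of $y$ are
those of $x$. An entry is \emph{changed} if $y_j\ne x_j$.

\begin{lemma}\label{lem:setup}
With probability at least $0.97$ the set-up satisfies all of the following.
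\begin{enumerate}
\item At most $T/100$ anchors on each side are not keys.
\item A row or a column that is changed on at most $T/10$ anchors is decoded
correctly.
\item The wrongly decoded rows have mass $O(\eta^3)$, and so do the wrongly
decoded columns.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability $1-o(1)$, on each side every key is the true label of between
$0.9T/d$ and $1.1T/d$ anchors, and $O(\eta)T$ anchors are not keys. This gives
Item~1. With probability $1-O(\eta^2)$, at most $\eta T^2$ entries of the anchor
matrix are changed. Under these events the true keys (extended arbitrarily)
disagree with $O(\eta)T^2$ entries, and hence so do the assigned keys. So the
assigned and the true keys give different values of $H$ on $O(\eta)T^2$ pairs of
key anchors.

On each side choose a uniformly random anchor for every true key. The keys
assigned to the chosen anchors define maps $h,h':[d]\to[d]$. The expected number
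of pairs with $H(h(k),h'(k'))\ne H(k,k')$ is $O(\eta)d^2$. By Lemma~\ref{lem:key}
and Markov's inequality, each map moves at most $(1/200+O(\eta))d$ points in
expectation. It follows that on each side at most
$(1.1/200+O(\eta))T\le T/100$ anchors are not assigned their true label.

Now consider a row that is changed on at most $T/10$ anchors. Its true label has
at most $0.11T$ disagreements. Any other label has at least
$(0.4\cdot0.9-0.11)T=0.25T$ disagreements. The same holds for columns, which
gives Item~2.

Finally, the expected mass of the rows that are changed on more than $T/10$
anchors is at most $1000\eta^3$. With probability at least $0.99$ this mass is at
most $10^5\eta^3$. The same holds for columns, which gives Item~3.
\end{proof}

Once the set-up is fixed, decoding and address reading are deterministic. Call a
triple \emph{clean} if its three labels, and in the column check also its
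address, are obtained correctly. Let $\psi_1$ be the quantity averaged in the row
check, set to zero on triples that are not clean. Let $\psi_2$ equal $A$ on the
clean matching triples of the column check that have $y_j\ne y'_j$, and zero
elsewhere.

\begin{lemma}\label{lem:concentration}
For every fixed set-up, with probability $1-o(1)$ the averages of $\psi_1$ and
$\psi_2$ over the sampled triples are within $o(1)$ of their expectations.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:triples}. Every variable has $\lambda(v)\ge\eta^2/B$, and
a triple matches $O(1)$ constraints. Thus $\psi_1=O(M\eta^{-4})$, where
$M\le sq^2\polylog q$. The expectation of $\psi_1$ over either index is
$O(\eta^{-2})$ by~\eqref{eq:deg}.

For the expectation over the row, note that a proof column represents a uniform
auxiliary variable. Two proof columns with different labels represent a uniform
pair of distinct auxiliary variables, and two with equal labels match nothing. So
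this expectation is at most $\deg(v)/(M\lambda(v)\eta^2)$ if $j$ represents an
input variable $v$, and at most $B^2/(B(B-1)\eta^4)$ if $j$ is a proof column.
Both bounds are $O(\eta^{-4})$. There are $sq^2T^3$ triples, so the variance is
$o(1)$.

For $\psi_2\le A$, each of $a,\sigma',\sigma$ is uniform in $\Z_A$, so the
expectation over any one argument is at most $1$. There are $AT^3$ triples, so
the variance is again $o(1)$.
\end{proof}

\subsection{Completeness}

\begin{lemma}\label{lem:complete}
If $z$ is structured, then $\dem(\mu_z,\calP)\le3\eta^3$.
\end{lemma}

\begin{proof}
We obtain $\nu$ from $\mu_z$ as follows. In a data row, extend
$(\enc(p),\enc(z_a),\enc(a))\in\calL$ to an assignment that violates a $3/10$
fraction of the constraints, and write each variable in all the columns that
represent it. In a witness row $\sigma'$, write $\enc(z_{\sigma+\sigma'})_v$ in
the table columns $(v,\sigma)$. This affects rows of mass $\eta$ in columns of
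mass $3\eta^2$, so $\dem(\mu_z,\nu)\le3\eta^3$.

No entry in a key row or a key column is changed. Under the event of
Lemma~\ref{lem:setup}, all rows and columns are therefore decoded correctly. With
probability $1-o(1)$ the sampled address columns separate all pairs of words
$\enc(a)$, and then the addresses of all data rows are read correctly.

In each check the expected number of matching triples is $O(T^3)$, so it exceeds
$T^4$ with probability $o(1)$. The column check finds no disagreement. In the row
check $\E\psi_1=\frac\eta2\cdot\frac3{10}$, so by Lemma~\ref{lem:concentration}
it passes with probability $1-o(1)$. Thus \textsf{Check} rejects $\nu$ with
probability at most $0.1$.

Finally, $\dtv(\nu,\nu^+)\le1-w(\nu)\le0.7^T$, while \textsf{Check} uses $O(sT)$
samples. Hence $R(\nu)\le0.1+o(1)$, and $\nu\in\calP$.
\end{proof}

\subsection{Soundness}

\begin{lemma}\label{lem:sound}
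If $z$ is far, then $\dem(\mu_z,\calP)>6\eta^3$.
\end{lemma}

This follows from the next lemma.

\begin{lemma}\label{lem:rejects}
If $z$ is far and $\dem(\mu_z,\nu)\le100\eta^3$, then \textsf{Check} rejects
$\nu$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Draw a coupled pair $(x,y)$ conditioned on $x$ being a data row, with parameters
$a,i,p$. For each variable $v$, independently choose a uniform column $j_v$ that
represents it, and give $v$ the value $y_{j_v}$. Let $\theta$ be the expected
fraction of constraints that this random assignment violates.

Next, let $\rho$ be the probability that $y_j\ne y'_j$, where $j$ is a uniform
table column, with label $(v,\sigma)$, and $y'$ is a fresh sample conditioned on
its original being the witness row $a-\sigma$. In this experiment the label of
$y'$ is uniform. Neither $\theta$ nor $\rho$ depends on the set-up. We consider
three cases.

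\emph{Case 1: $\theta\ge3/10+\delta g$.} Assume the event of
Lemma~\ref{lem:setup}. If everything were decoded correctly, we would have
$\E\psi_1=\eta\theta/2$. Wrongly decoded rows reduce this by $O(\eta^3)$. In a
fixed data row, a random column representing a variable of a random constraint is
wrongly decoded with probability $O(\eta^{-2})\cdot O(\eta^3)$,
by~\eqref{eq:deg}. Hence
\[
 \E\psi_1\ge\frac\eta2\big(\theta-O(\eta)\big)
 \ge\frac\eta2\Big(\frac3{10}+\frac{3\delta g}4\Big).
\]
Triples that are not clean can only increase the computed average. By
Lemma~\ref{lem:concentration}, the row check rejects with probability $1-o(1)$.

In the remaining cases $\theta<3/10+\delta g$. By Lemma~\ref{lem:csp}, the input
part of the random assignment is then $\delta$-far from $\calL$ with probability
at most $\delta$, so its expected distance from $\calL$ is at most $2\delta$. Let
$(\enc(p^*),\enc(z^*),\enc(a^*))$ be a nearest member of $\calL$. Each of the
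three blocks is at expected distance at most $6\delta$ from its counterpart.

The data columns of the data rows have mass $\eta^2/2$, so the first block is at
expected distance at most $200\eta\le\delta$ from $\enc(p)$. By the distance of
the code, $\Pr[p^*\ne p]\le70\delta$. Comparing the three lowest coefficients,
\begin{equation}\label{eq:decode}
 \Pr\big[a^*=a\text{ and }z^*(i)=z_a(i)\big]\ge1-70\delta .
\end{equation}

\emph{Case 2: $\rho\ge10^4\delta$.} Assume the event of Lemma~\ref{lem:setup},
which depends only on the anchors. By~\eqref{eq:decode}, the third block is at
expected distance at most $76\delta$ from $\enc(a)$. So all but a $7600\delta$
fraction of the data rows disagree with $\enc(a)$ on at most $1/100$ of the
address columns.

Take such a row and an address $a'\ne a$. On a random decoded index, the
probability of recording a disagreement with $\enc(a')$ exceeds that of recording
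one with $\enc(a)$ by at least $\eta^2(1/10-2/100)-O(\eta^3)\ge\eta^2/20$. By
Hoeffding's inequality and a union bound over $a'$, the address is misread with
probability $o(1)$. By Markov's inequality, with probability $1-o(1)$ the set-up
misreads only an $o(1)$ fraction of these rows.

The triple $(y,y',j)$ in the definition of $\rho$ is then clean except with
probability $7600\delta+O(\eta)+o(1)$. Therefore
\[
 \E\psi_2\ge\frac\eta2\cdot\frac\eta2\cdot\eta^2
 \big(\rho-7600\delta-O(\eta)-o(1)\big)\ge\frac{\eta^4\delta}4 .
\]
By Lemma~\ref{lem:concentration}, the column check rejects with probability
$1-o(1)$.

\emph{Case 3: $\rho<10^4\delta$.} We show that this is impossible. For each
variable $v$ of the second block, let $(v,\sigma)$ be the label of $j_v$. Draw a
fresh $y'$ whose original is the witness row $a-\sigma$, and set
$\omega_v=y'_{j_v}$. The word $\omega\in\zo^L$ is at expected distance $\rho$ from
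the second block, and so at expected distance at most $\rho+6\delta$ from
$\enc(z^*)$.

Let $\hat z$ be the polynomial of degree less than $D$ whose encoding is nearest
to $\omega$. If $\hat z\ne z^*$ then $d_H(\omega,\enc(z^*))\ge1/20$. Together
with~\eqref{eq:decode} this gives
\[
 \Pr[\hat z(i)=z_a(i)]\ge1-70\delta-20(\rho+6\delta)>2/3 .
\]
But $\omega$ depends on the data row only through $a$, so $i$ is uniform and
independent of $(a,\hat z)$. This contradicts $z$ being far.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Suppose that $\dem(\mu_z,\nu)\le6\eta^3$. Strings of relative weight below $0.2$
have mass at most $60\eta^3$ under $\nu$. Thus
$\dtv(\nu,\nu^+)\le1-w(\nu)\le60\eta^3+0.8^T$, and
$\dem(\mu_z,\nu^+)\le100\eta^3$. Lemma~\ref{lem:rejects} gives
$R(\nu)\ge0.9\,w(\nu)>1/3$, so $\nu\notin\calP$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
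Item~1 is Lemma~\ref{lem:testable}. For Item~2 set $\eps_0=\eta^3$. We compare
two random tables. In the first, the $z_a$ are independent uniform polynomials of
degree less than $D$. In the second, they are independent uniform functions. The
second table fails to be far with probability at most
\[
 A\cdot|\F|^{D}\cdot2^{|\F|}\cdot|\F|^{-2|\F|/3}=o(1).
\]
By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, an estimator with error $\eps_0$
distinguishes the two cases with advantage $1/3-o(1)$. We give it all the row and
column labels for free, so only the words $\enc(p)$ of the data rows are unknown.

Let $r=\lfloor(D/12L)^2/(2\gamma)\rfloor$. Call a sample \emph{heavy} if it
receives more than $(r+1)D/2$ queries, and note that
$(r+1)D/2=\Omega(sq^2/(\gamma\log^2q))$. Since $AD/6\ge s^3q^3/12$, it suffices
to show that an algorithm that never has more than $AD/6$ heavy samples has
advantage $o(1)$.

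\emph{Simulating the noise.} The squared Hellinger distance is subadditive over
products, so
\[
 \dtv(W_0^{\otimes r},W_1^{\otimes r})\le\sqrt{2r\gamma}\le\frac D{12L}.
\]
For each data row and each $v\in[L]$, we generate the answers for the first $r$
distinct data columns with label $v$ that are queried, as follows. With
probability $\dtv(W_0^{\otimes r},W_1^{\otimes r})$ we \emph{mark} $v$, and draw
the answers from the residual distribution for the bit $\enc(p)_v$. Otherwise we
draw them from the common part of the two distributions, without looking at the
bit. Answers for further columns with label $v$ are generated from the bit.

A row has $D/2$ or more marks with probability at most $2^{-D/2}$. At most
$2^{sq^2/8}\le2^{D/4}$ rows are queried, so with probability $1-o(1)$ this happens
for none of them. In a row that is not heavy, at most $D/2$ labels $v$ receive
more than $r$ queries. The simulation of such a row therefore looks at no more
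than $D$ bits of $\enc(p)$, and so at no more than $D$ values $p(t)$ with $t\ne0$.

\emph{Simulating the rows.} Because $p_0$ is uniform, any $D$ such values are
uniform, independent of each other, and independent of $(a,i,z_a(i))$. We may thus
answer the first $D$ requests for distinct values of $p$ by fresh uniform field
elements. Only when another value is needed do we draw the triple $(a,i,z_a(i))$,
which together with the earlier values determines $p$. Up to probability $o(1)$,
the whole execution is therefore a randomized function of $\lfloor AD/6\rfloor$
independent triples $(a,i,z_a(i))$.

Except with probability $A2^{-D}=o(1)$, every address appears in fewer than $D$ of
these triples. A uniform polynomial of degree less than $D$ has $D$-wise
independent values. So, conditioned on any such choice of the pairs $(a,i)$, the
triples have the same distribution under both tables. The advantage is therefore
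$o(1)$, as required.
\end{proof}

\end{document}
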